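# A mechanical shelling for subdivisions of permutohedra into generalized permutohedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every finite face-to-face subdivision of a permutohedron into generalized permutohedra is shellable, whether or not it is regular. This covers all matroid subdivisions of hypersimplices and all zonotopal tilings of the regular permutohedron. The conclusion also holds when the subdivided polytope is a polymatroid. The proof extends the cost-free argument by which Hénon showed that his transportation machine stops. The case where the subdivided polytope is an arbitrary generalized permutohedron remains open.

## 1. Introduction

This paper constructs a shelling of any subdivision of a permutohedron into generalized permutohedra. Subdivisions are finite and face-to-face, but need not be regular.

The starting point is Hénon's analog computer for the transportation problem [7], in which weighted rods press on one another through studs whose heights are the costs. Hénon gives two reasons why the machine comes to rest. The first is that its potential energy decreases. The second, in his appendix, is that a signature of the tree of contacts, read from a distinguished rod called a stop, changes monotonically. This second argument never looks at the costs, so it may still apply when there are none.

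That situation is common in discrete geometry. The equilibria of a machine cut the space of loads into cells, and the energy orders the cells into a shelling. This is the classical argument for regular subdivisions [2, 17]. Many subdivisions with cells of the same kind, however, come from no energy at all [8, 15]. For cells of arbitrary shape a shelling may then fail to exist, as in Rudin's triangulation of a tetrahedron [14].

Two ideas replace the energy here. The first is an analogue of Hénon's signature for any generalized permutohedron. It shells subdivisions of a polymatroid, but fails for those of a hypersimplex. The second is to let the stop depend on the cell.

Section 2 states the main theorem. Section 3 constructs the signature, and Section 4 uses it to order the cells. Section 5 gives two examples and Section 6 the proof. Related work is discussed in Section 7. The Appendix shows that, without an energy, the cells can hide one another cyclically.

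## 2. The problem

Let $E$ be a set of $N$ elements, and write $x(T)=\sum_{i\in T}x_i$. A *generalized permutohedron* on $E$ is a polytope in $\mathbb R^E$ whose edges are parallel to vectors $e_i-e_j$ [13]. Equivalently, it has the form
$$C=\{x:\ x(T)\le f(T)\ \text{ for } T\subset E,\quad x(E)=f(E)\},$$
where $f$ is submodular and $f(\emptyset)=0$. Then $f(T)$ is the maximum of $x(T)$ on $C$, and the minimum is
$$g(T)=f(E)-f(E\setminus T).$$
We write $g_C$ when the polytope must be specified. We call $C$ *full* if its dimension is $N-1$.

A *subdivision* of a full generalized permutohedron $P$ will mean a finite family of full generalized permutohedra, the *cells*, which cover $P$ and of which any two meet in a common face, possibly empty. It is *regular* if the cells are the domains of linearity of a convex function.

We use the recursive definition of a *shelling* [17, Definition 8.1]. In dimension $0$, any order is a shelling. In higher dimension, each cell $C$ after the first must meet the union of its predecessors in a nonempty union of facets of $C$, and these facets must begin a shelling of the boundary of $C$.

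A *permutohedron* is the convex hull of all permutations of a nonconstant vector. Repeated entries are allowed. More generally, call a full generalized permutohedron $P$ *centered* if, on each facet where a sum $x(B)$ is maximal, we have $x_i\ge x_j$ for all $i\in B$ and $j\notin B$.

**Theorem 1.** *Every subdivision of a permutohedron into generalized permutohedra is shellable. The same holds for subdivisions of any centered generalized permutohedron.*

Notes: (i) A permutohedron is centered, since otherwise exchanging $x_i$ and $x_j$ would increase $x(B)$. If $\Pi$ is the permutohedron of $(1,\dots,N)$, then $Q+t\Pi$ is centered for any generalized permutohedron $Q$ and all large $t$.

(ii) The vector $(1,\dots,1,0,\dots,0)$ gives a hypersimplex. Its regular subdivisions into matroid polytopes describe tropical linear spaces [16], and non-regular ones exist [8]. The theorem applies to both. It also applies to zonotopal tilings of $\Pi$, and to subdivisions of $\Pi$ into Bruhat interval polytopes.

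(iii) Fix the buoyancies of the columns in Hénon's machine and let the weights of the rows vary over a simplex. The weights which one position of the rows can hold form a Minkowski sum of simplices. These sums make up a regular subdivision in our sense.

We shall use the following standard facts [4, Chapter II; 12, Chapter 4].

**G1.** Let $E$ be split into nonempty sets $B$ and $S$. The face $C[B]$ where $x(B)$ is maximal is a product $C^B\times C_S$ of generalized permutohedra on $B$ and $S$. The submodular function of $C^B$ is the restriction of $f$. That of $C_S$ is $T\mapsto f(B\cup T)-f(B)$, so $g_{C_S}$ is the restriction of $g$.

**G2.** Let $E_1,\dots,E_m$ be the level sets of $p\in\mathbb R^E$, in decreasing order of value. The face maximizing $p\cdot x$ is a product over these sets, with first factor $C^{E_1}$ and last factor $C_{E_m}$. A point which maximizes both $x(B)$ and $x(B')$ also maximizes $x(B\cup B')$.

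**G3.** $C$ is uniquely a product of full generalized permutohedra. Their ground sets are its *blocks*, and $x(K)$ is constant on $C$ exactly when $K$ is a union of blocks. If $C$ is full, its facets are the faces $C[B]$ for which $C^B$ and $C_S$ are full. We then call $B$ a *facet set*.

**G4.** If $x,z\in C$ and $z_i>x_i$, there is a $j$ with $z_j<x_j$ such that $x+\varepsilon(e_i-e_j)$ and $z-\varepsilon(e_i-e_j)$ lie in $C$ for all small $\varepsilon>0$.

**G5.** $C$ contains a point $x\le u$ if and only if $g(A)\le u(A)$ for all $A$.

Two facts about arbitrary polytopes are also needed.

**Separation** [5, Section 1.2]. If two polytopes meet in a nonempty proper face of both, some hyperplane has them on opposite sides and meets each exactly in that face.

**Bruggesser–Mani** [17, Theorem 8.12]. The facets of a polytope visible from an outside point in general position begin a shelling of its boundary.

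## 3. A mechanical signature

Think of $E$ as a set of rods, and of $C$ as the set of loads which one pattern of contacts can hold. Give every rod the same viscous drag and apply a load $y$. The contacts take up the part $\pi_C(y)$, the point of $C$ nearest to $y$, and the remainder sets the rods in motion. We define the *mean reaction*
$$h(C)=\mathbb E\,\pi_C(Y),$$
where $Y$ is a standard Gaussian vector in $\mathbb R^E$. It depends on the polytope $C$ alone.

**Theorem 2.** *Let $C$ and $D$ be full generalized permutohedra with a common facet $F$, on which $x(B)$ is maximal over $C$ and minimal over $D$. Then*
$$h_i(C)<h_i(D)\quad(i\in B),\qquad h_i(C)>h_i(D)\quad(i\notin B).$$

Proof: Put $S=E\setminus B$. Fix $y$, and let $x=\pi_C(y)$ and $z=\pi_F(y)$.

Suppose that $z_i>x_i$ for some $i\in S$, and take $j$ from G4. Since $z(B)$ is already maximal, $j\in S$. Hence $z-\varepsilon(e_i-e_j)$ lies in $F$. The optimality of $x$ and of $z$ gives
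$$(x_i-y_i)-(x_j-y_j)\ge0,\qquad (z_j-y_j)-(z_i-y_i)\ge0.$$
The sum of the left sides is $(x_i-z_i)+(z_j-x_j)<0$, a contradiction. Thus $z_i\le x_i$ on $S$. Applying this to $-C$ gives $z_i\ge x_i$ on $B$.

Now take $z_0$ in the relative interior of $F$, and put
$$y=z_0-\varepsilon\left(\frac{\mathbf 1_B}{|B|}-\frac{\mathbf 1_S}{|S|}\right).$$
For small $\varepsilon>0$ we have $\pi_C(y)=y$ and $\pi_F(y)=z_0$. All the inequalities are strict at this $y$, and by continuity on an open set around it.

Averaging gives $h_i(C)<h_i(F)$ on $B$ and $h_i(C)>h_i(F)$ on $S$. The same argument for $D$, with $B$ and $S$ exchanged, completes the proof. ∎

Choose any rod $a$ as a stop. Walk from cell to cell, always crossing a facet in the direction which increases the load on the side containing $a$. Then $h_a$ increases, so no cell is visited twice. Hénon's termination argument thus has a counterpart in every subdivision of every generalized permutohedron.

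## 4. Ordering the cells

### 4.1 Method

We shall mark some facets of each cell as its *entrances*, and apply the following criterion.

**Lemma 1.** *An order of the cells is a shelling if the following hold.*

- **E1.** *Each entrance is shared with an earlier cell.*
- **E2.** *If two distinct cells meet, their intersection lies in an entrance of one of them.*
- **E3.** *At most one cell has no entrance.*
- **E4.** *The entrances of a cell begin a shelling of its boundary.*

Proof: By E1 and E3, every cell but the first has an entrance. Let $D$ precede $C$ and meet it, and let $D_0$ be the first cell containing $C\cap D$. By E1, no entrance of $D_0$ contains $C\cap D$. By E2, the set $C\cap D_0$ therefore lies in an entrance of $C$, and so does $C\cap D$. Hence $C$ meets its predecessors exactly in its entrances, and E4 applies. ∎

### 4.2 A fixed stop

**Theorem 3.** *Let $P$ be a full generalized permutohedron. Suppose that there are $a\in E$ and $v\in P$ such that $x_i\ge v_i$ for all $x\in P$ and all $i\ne a$. Then every subdivision of $P$ into generalized permutohedra is shelled in order of decreasing $h_a$.*

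After a translation and omission of the coordinate $a$, these $P$ are the full-dimensional polymatroids. The unit cube is one example.

Proof: For each pair of cells that meet, fix a hyperplane given by Separation. Take $w$ in the interior of $P$, close to $v$, and off these hyperplanes and all facet hyperplanes. Let the entrances be the facets visible from $w$. Then E3 is clear, and E4 follows from Bruggesser–Mani.

No entrance lies on the boundary of $P$. An interior facet has an equation $x(B)=k$ with $a\notin B$. Here $k>v(B)$, so $k>w(B)$. By Theorem 2, the cell on the side of $w$ has the larger $h_a$. This is E1.

If two cells meet, their separating hyperplane separates $w$ from one of them. Its inequality is a nonnegative combination of the inequalities of those facets of that cell which contain the intersection. One of these facets is visible from $w$. This is E2. ∎

### 4.3 A stop which depends on the cell

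Define the *level* of a generalized permutohedron $X$ by
$$\mu(X)=\min_{x\in X}\max_i x_i=\max_{A\neq\emptyset}\frac{g_X(A)}{|A|}.\tag{1}$$
The second equality is G5. By G1,
$$\mu(X_S)\ \le\ \mu(X)\ \le\ \max\{\mu(X^B),\mu(X_S)\}.\tag{2}$$

A set $A$ attaining the maximum in (1) is a group of rods which cannot be relieved any further. We take the stop from this group. The cells will be sorted first by level, and then by the mean reaction at the stop.

## 5. Examples

Let $E$ be the six edges of $K_4$, and let $P=\{x\in[0,1]^E:\ x(E)=3\}$. The four triangles $T$ of $K_4$ define four caps $x(T)\ge2$. Together with the central cell, where all $x(T)\le2$, they form a matroid subdivision. No two caps share a facet.

Each edge $a$ lies in exactly two triangles. By Theorem 2, two caps have larger $h_a$ than the central cell and two have smaller $h_a$. Sorting by $h_a$, in either direction, starts with two caps and is not a shelling. The level corrects this: it is $1/2$ for the central cell and $2/3$ for each cap.

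The level alone is not enough either. Cut the triangle $x\ge0$, $x_1+x_2+x_3=6$ into unit triangles. The three cells in the strip $4\le x_1\le5$ all have level $4$. The middle one touches the cells of lower level only at a vertex, so it cannot come first in the strip. By Theorem 2 it has the largest $h_1$, and it comes last.

## 6. Proof of Theorem 1

The case $N=2$ is a subdivided segment, so let $N\ge3$. Fix a subdivision of a centered $P$.

### 6.1 Definition of the order

We first show that a facet $C^B\times C_S$ of a cell which lies on the boundary of $P$ satisfies
$$\mu(C_S)<\mu(C^B).\tag{3}$$
Let $t$ be the least value of any coordinate on $C^B$. Since $P$ is centered, all coordinates on $C_S$ are at most $t$. Thus $\mu(C_S)\le t\le\mu(C^B)$.

If $|S|\ge2$, no coordinate is constant on $C_S$. All coordinates of a relative interior point are then below $t$, and $\mu(C_S)<t$. If $|B|\ge2$, then $C^B$ contains a nonconstant vector, and $\mu(C^B)\ge f(B)/|B|>t$. This proves (3).

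A *piece* is a cell, or a polytope obtained from one by repeating the operations $X\mapsto X^B$ and $X\mapsto X_S$. There are finitely many pieces.

Translation by $y$ adds $y(A)/|A|$ to $g_X(A)/|A|$, and these linear forms differ for different $A$. After a small generic translation of the whole subdivision, (3) still holds, and for any pieces $X,X'$,
$$\frac{g_X(A)}{|A|}=\frac{g_{X'}(A')}{|A'|}\quad\text{implies}\quad A=A'.$$

Each piece now has a unique *critical set* $A$ attaining the maximum in (1), and this set is determined by the level. Number the elements of $E$, and call the least element of $A$ the *stop* of the piece. Pieces of equal level have the same stop. In particular, pieces on disjoint ground sets have different levels.

**The order.** Sort the cells by increasing level. Sort cells of equal level by increasing $h_a$, where $a$ is their common stop. Break any remaining ties arbitrarily.

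### 6.2 Entrances

Let $X$ be a piece with stop $a$, and split its ground set into nonempty sets $B$ and $S$. The following conditions are equivalent:
$$\mu(X^B)<\mu(X);\qquad \mu(X^B)<\mu(X_S);\qquad a\notin B\ \text{ and }\ \mu(X^B)\le\mu(X).\tag{4}$$
Indeed, by (2) the first forces $\mu(X_S)=\mu(X)$, which gives the other two. The second implies the first by (2). The third implies the first because equality of the levels would put $a$ in $B$.

An *entrance* of a full piece $X$ is a facet $X[B]$ satisfying (4). The next lemma lets us pass from faces to facets.

**Lemma 2.** *Let $X$ be a full piece on $V$, let $a\in V$, and let $\theta\ge\mu(X)$. Suppose that $\emptyset\ne T_0\subseteq V\setminus\{a\}$ and $\mu(X^{T_0})\le\theta$. For each block $T_1$ of $X^{T_0}$ there is a facet set $T$ with*
$$T_1\subseteq T,\qquad a\notin T,\qquad \mu(X^T)\le\theta,\qquad X[T_0]\subseteq X[T].$$
*In particular, any face satisfying (4) lies in an entrance.*

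Proof: The polytope $X^{T_1}$ is a factor of $X^{T_0}$. It is full, its level is at most $\theta$, and $X[T_0]\subseteq X[T_1]$.

Let $L$ be the block of $X_{V\setminus T_1}$ containing $a$, and put $T=V\setminus L$. Then $X_L$ is full and $X[T_1]\subseteq X[T]$. Both factors of $X[T_1]$ have level at most $\theta$, by (2). So $X[T]$ contains a point whose coordinates are all at most $\theta$, and $\mu(X^T)\le\theta$.

It remains to see that $X^T$ is full. The set $T_1$ lies within one of its blocks. If $K$ were another block, $x(K)$ would be constant on $X^T$, with value $f_X(K)$. It would then be constant on $X_{V\setminus T_1}$, where its minimum is $g_X(K)$. Thus $x(K)$ would be constant on $X$, which is impossible.

For the last assertion, take $\theta=\mu(X)$ and let $a$ be the stop. ∎

### 6.3 The first three conditions

**E1.** Let $C[B]$ be an entrance of a cell $C$ with stop $a$. By (3) and (4) it is not on the boundary of $P$, so it is shared with a cell $D$. We have $D^S=C_S$ and $D_B=C^B$. Hence (2) gives
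$$\mu(D)\le\mu(C_S)=\mu(C).$$
Also $a\notin B$, so $h_a(D)<h_a(C)$ by Theorem 2. Therefore $D$ precedes $C$.

**E2.** Let $G=C\cap D$ be nonempty. By Separation there is a nonconstant vector $p$ such that $G$ is both the face of $C$ maximizing $p\cdot x$ and the face of $D$ minimizing it. By G2, $G=G_1\times\dots\times G_m$ with $m\ge2$, and
$$G_1=C^{E_1}=D_{E_1},\qquad G_m=C_{E_m}=D^{E_m}.$$
These two pieces have disjoint ground sets, so their levels differ. Exchanging $C$ and $D$ if necessary, assume that $\mu(G_1)<\mu(G_m)$. Then
$$\mu(C^{E_1})<\mu(C_{E_m})\le\mu(C).$$
By Lemma 2 the face $C[E_1]$, which contains $G$, lies in an entrance of $C$.

**E3.** Let $A$ be the critical set of a cell $C$, and let $x\in C$ attain the minimum in (1). Then $x(A)\le|A|\,\mu(C)=g(A)$, so equality holds.

If $A\ne E$, then $x\in C[E\setminus A]$. This face satisfies the third condition in (4), so $C$ has an entrance.

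If $A=E$, then $x$ is the constant vector in $P$. It lies on no facet of $C$, since the two factors of such a facet would have equal levels. So it is interior to $C$, and this can happen for at most one cell.

### 6.4 The boundary of a cell

The entrances were not defined by visibility from a point, so E4 needs its own proof. We begin by identifying the neighbors of a facet.

Let $B$ be a facet set of a full piece $C$, with complement $S$, and put $Y=C_S$. Call a set $T\subseteq S$ *linked* if $f(B\cup T)<f(B)+f(T)$.

**Lemma 3.** *(i) Let $T$ be a facet set of $Y$. If $T$ is linked, the second facet of $C$ through $C^B\times Y[T]$ has facet set $B\cup T$. If not, it has facet set $T$. In that case $Y^T=C^T$, and no subset of $T$ is linked.*

*(ii) Let $B'$ be a facet set of $C^B$, and put $T=B\setminus B'$. The second facet of $C$ through $C^B[B']\times Y$ has facet set $B'$ or $B'\cup S$. In the latter case $(C^B)_T=C_T$.*

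Proof: In (i) the given face has the three blocks $B$, $T$ and $S\setminus T$.

If $T$ is linked, $x(B)$ is not constant on $C^{B\cup T}$. This polytope is therefore full, and so is $C_{S\setminus T}$.

If $T$ is not linked, $x(B)$ and $x(T)$ are maximal throughout $C^{B\cup T}$, which thus equals $C^B\times C^T$. It follows that $Y^T=C^T$, that no subset of $T$ is linked, and that the given face lies in $C[T]$. If the other factor of $C[T]$ were not full, $B$ would be one of its blocks. We would then have $g(B)=f(B)$, which is impossible.

Part (ii) is part (i) for $-C$. ∎

Choose any element $a$ of the ground set of $C$, and any $\theta\ge\mu(C)$. Call $C[B]$ a *front facet* if $B$ is a facet set with $a\notin B$, and give it the *grade*
$$\lambda(B)=\max\{\theta,\mu(C^B)\}.$$
An order of the front facets is *admissible* for $(a,\theta)$ if grades never decrease and, within each grade, a set precedes its proper subsets.

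Now let $X$ be a product of full pieces. Each facet of $X$ comes from a facet of one factor. Call a set of facets of $X$ *admissible* if its part in each factor is an initial segment, possibly empty, of an admissible order. The parameters $(a,\theta)$ may depend on the factor.

The entrances of a full piece $C$ form an admissible set. Indeed, let $a$ be its stop and $\theta=\mu(C)$. By (4), the entrances are then the front facets of grade $\theta$. So E4 follows from the next lemma.

**Lemma 4.** *Let $X$ be a product of full pieces, with $\dim X\ge1$. Every admissible set of facets begins a shelling of the boundary of $X$.*

Proof: We use induction on $\dim X$; dimension $1$ is trivial. Interleave the admissible orders of the factors so that the given set comes first. This orders all the front facets of $X$.

The front facets are exactly those visible from a distant point in the direction
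$$\sum_K(\mathbf 1_K-|K|e_{a_K}),$$
where $K$ runs over the blocks and $a_K$ is the element chosen in $K$. By Bruggesser–Mani, some shelling lists them first. We append the remaining facets in the order of that shelling. The condition on each of these is unaffected by the order among the front facets.

It remains to check the condition for a front facet $F$. Call a facet of $F$ *old* if the second facet of $X$ containing it precedes $F$. By induction, it suffices to prove two statements:

(a) The old facets form an admissible set of facets of $F$.

(b) If $F'$ precedes $F$, there exists an old facet containing the possibly empty set $F\cap F'$.

Let $F$ come from the facet $C[B]$ of a factor $C$. The old facets coming from any other factor form an initial segment of its order. If $F'$ comes from another factor, $F\cap F'$ is itself an old facet. So we may work inside $C$. Write $\lambda=\lambda(B)$ and $Y=C_S$.

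*Statement (a), for the factor $Y$.* Since $a\in S$ and $\theta\ge\mu(Y)$, we can grade the front facets of $Y$ with the same $(a,\theta)$. Denote this grade by $\lambda_Y$. By Lemma 3(i), only front facets of $Y$ can be old.

If $T$ is linked, (2) gives
$$\mu(Y^T)\le\mu(C^{B\cup T})\le\max\{\mu(C^B),\mu(Y^T)\}.$$
Hence $B\cup T$ precedes $B$ exactly when $\lambda_Y(T)\le\lambda$. If $T$ is not linked, then $\lambda_Y(T)=\lambda(T)$, and $T$ is old exactly when it precedes $B$.

Thus all facets of grade below $\lambda$ are old, and none of grade above $\lambda$ is. Suppose that $T\subsetneq T'$ both have grade $\lambda$ and that $T$ is old. If $T'$ is linked, it is old. If not, neither set is linked, and $T'$ precedes $T$, which precedes $B$. Again $T'$ is old. The old facets of $Y$ therefore form an initial segment of an admissible order.

*Statement (a), for the factor $C^B$.* By Lemma 3(ii), a facet set $B'$ of $C^B$ is old exactly when the second facet has facet set $B'$ and $\lambda(B')<\lambda$. If $\lambda=\theta$, there are no such sets.

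Otherwise $\lambda=\mu(C^B)>\theta$, and every old facet is an entrance of $C^B$. Conversely, let $B'$ define an entrance of $C^B$, and put $T=B\setminus B'$. Then
$$\mu\big((C^B)_T\big)=\lambda>\theta\ge\mu(C_T).$$
This excludes the second alternative in Lemma 3(ii), so $B'$ is old. The old facets are thus exactly the entrances of $C^B$, and these form an admissible set.

*Statement (b).* Let the facet set $B'$ of $C$ precede $B$. If $B'\subset B$, then $\lambda(B')<\lambda$. It follows that $\lambda=\mu(C^B)>\theta$ and $\mu(C^{B'})<\mu(C^B)$. By Lemma 2, the face $C^B[B']$ lies in an entrance of $C^B$, and we have just seen that this entrance is old.

Otherwise put $T_0=B'\setminus B$. By G2,
$$C[B]\cap C[B']\subseteq C^B\times Y[T_0].$$
For $A\subseteq T_0$, submodularity gives
$$g_{Y^{T_0}}(A)=f(B\cup B')-f\big((B\cup B')\setminus A\big)\le f(B')-f(B'\setminus A)=g_{C^{B'}}(A).\tag{5}$$
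So $\mu(Y^{T_0})\le\lambda(B')$ by (1).

Choose a block $T_1$ of $Y^{T_0}$, and apply Lemma 2 to $Y$ with the threshold $\lambda(B')$. We obtain a front facet $Y[T]\supseteq Y[T_0]$ with $T\supseteq T_1$ and
$$\lambda_Y(T)\le\lambda(B')\le\lambda.$$
If $T$ is linked, this facet is old.

If $T$ is not linked, neither is $T_1$. Since $T_1$ is a block of $Y^{T_0}$,
$$g_{Y^{T_0}}(T_1)=f(B\cup T_1)-f(B)=f(T_1).$$
By (5), $x(T_1)$ is then constant on the full polytope $C^{B'}$. Hence $T_1=B'$. Now $T\supseteq B'$ and $\lambda(T)\le\lambda(B')$, so $T$ equals or precedes $B'$. It therefore precedes $B$, and again the facet is old. ∎

All four conditions of Lemma 1 hold. This completes the proof of Theorem 1. ∎

## 7. Final comments

1. The centering of $P$ was used only to obtain (3), which keeps entrances off the boundary. We have not decided whether every subdivision of an arbitrary generalized permutohedron is shellable. Theorem 2 needs no hypothesis on $P$.

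2. The idea of a cost-free quantity that is monotone as seen from a stop is taken from Hénon [7, Appendix A.1]. A similar alternating signature occurs in the algorithm of Gurvich, Karzanov and Khachiyan for mean payoff games [6]. Hénon asked whether his model extends to minimum cost flow. Theorem 2 extends the termination principle, though not the device: the supplies compatible with given node prices in a capacitated network form a generalized permutohedron.

3. The comparison of projections in Section 3 is a standard kind of exchange argument [12], and their average is akin to the Steiner point. The level $\mu$ is the largest coordinate of Fujishige's lexicographically optimal base [4].

4. The closest general result that we know is due to Adiprasito and Benedetti [1]: a subdivision of a convex polytope becomes shellable after two barycentric subdivisions. For root polytopes, which are related to mixed subdivisions by the Cayley trick, Kálmán and Postnikov [9] find the $h$-vector of every triangulation without assuming a shelling. Kálmán and Tóthmérész [10] shell particular dissections of these polytopes. Particular subdivisions of the permutohedron are proved regular, hence shellable, in [11]. We have not found Theorem 1 in the literature.

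5. Regularity is a severe restriction. For fixed $l\ge2$, Santos [15] shows that $k\Delta^l$ has $2^{\Theta(k\log k)}$ regular mixed subdivisions and $2^{\Omega(k^2)}$ others. Theorem 1 shells all of them.

## Appendix. A machine which can run forever

In a regular subdivision the relation "lies in front of" is acyclic from every viewpoint [3]. Theorem 2 gives this for adjacent cells in special directions. We show that it fails in other directions, so the classical proof of shellability cannot simply be repeated. The example couples two ordinary machines through a cam.

Let $E=\{0,\dots,5\}$, $I=\{0,1,2,3,4\}$ and $J=\{0,1,5\}$. For $K=I,J$ put
$$\phi_K(p)=\sum_{\substack{i,j\in K\\ i<j}}\ \sum_{k=-3}^{3}|p_i-p_j-k|.$$
The subdifferentials of $\phi_K$ are generalized permutohedra, and they fill a zonotope $Z_K$. The cam is the increasing function $\gamma(t)=\max\{t/2,\,t-1\}$. For $p=(p_1,\dots,p_5)$, define
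$$Z(p)=\partial\phi_I(0,p_1,p_2,p_3,p_4)+\partial\phi_J(0,\gamma(p_1),p_5).$$

The full polytopes $Z(p)$ form a subdivision of $Z_I+Z_J$. There are two things to check.

*They meet in faces.* Take two points $p,p'$. The increments $p_1'-p_1$ and $\gamma(p'_1)-\gamma(p_1)$ have the same sign. So there is a vector $\ell\in\mathbb R^E$ whose restrictions to $I$ and $J$ are positive multiples of the increments of the two arguments. By the subgradient inequality, $\ell$ separates the two values of each subdifferential, and each of them meets the separating hyperplane exactly in their intersection. Adding, we get the same statement for $Z(p)$ and $Z(p')$.

*They cover.* Fix $z\in Z_I+Z_J$. Let $\psi_K(t)$ be the minimum of
$$\phi_K(p)-\sum_{i\in K\setminus\{0,1\}}z_ip_i$$
subject to $p_0=0$ and $p_1=t$. These two functions are finite, convex and piecewise linear. The range of the monotone staircase
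$$t\mapsto\partial\psi_I(t)+\partial\psi_J(\gamma(t))$$
is the sum of the ranges of its two terms, so it contains $z_1$. The corresponding minimizers give a point $p$ with $z\in Z(p)$.

Now consider the following closed walk, and the direction $w=(7,5,-4,-4,2,-6)$, whose coordinates sum to zero.

| $p$ | $\ell$, for the step to the next point | $\ell\cdot w$ |
|---|---|---|
| $(0,0,0,0,0)$ | $\mathbf 1_{\{1,2\}}$ | $1$ |
| $(1,1,0,0,0)$ | $\mathbf 1_{\{1,3\}}$ | $1$ |
| $(2,1,1,0,0)$ | $\mathbf 1_{\{1,4,5\}}$ | $1$ |
| $(3,1,1,1,1)$ | $-\mathbf 1_{\{1,2,3,4\}}$ | $1$ |
| $(2,0,0,0,1)$ | $-\mathbf 1_{\{1,5\}}$ | $1$ |
| $(1,0,0,0,\tfrac12)$ | $-\mathbf 1_{\{1,5\}}$ | $1$ |

The blocks of $Z(p)$ are the components of the graph which joins $i$ and $j$ whenever one of their terms in $\phi_I$ or $\phi_J$ vanishes. At each of the six points this graph is connected. Between consecutive points it is constant and has two components, the support of $\ell$ and its complement.

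Consecutive cells therefore share a facet, with normal $\ell$ pointing into the later cell. Seen along $w$, each of the six cells lies in front of the next, and the sixth lies in front of the first.
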